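# Certifying fermionic Gaussian states with subpolynomially many copies in almost every mode ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best known protocols for certifying an arbitrary $d$-mode pure fermionic Gaussian state with single-qubit measurements use a number of copies linear in $d$, and tolerate only an infidelity of order $1/d$. We show that a random Jordan–Wigner ordering of the modes, fixed once, removes both polynomial factors. For every pure Gaussian target and all but a fraction $\beta$ of the orderings, $O(\Lambda\epsilon^{-1})$ copies distinguish infidelity at least $\epsilon$ from infidelity at most $\epsilon/(8\Lambda)$, where $\Lambda=(d/\epsilon\beta)^{o(1)}$. Each qubit is measured once, projectively, in an adaptively chosen basis. The classical processing is polynomial in $d$, $1/\epsilon$ and $1/\beta$, and soundness holds in every ordering. For all but a Haar fraction $\beta$ of Gaussian targets, we obtain $\Lambda=\mathrm{polylog}(d/\epsilon\beta)$ in a fixed ordering, with Pauli measurements and one adaptive qubit. Both protocols may reject the exact target with small probability. The proofs reduce the detection of arbitrary errors to that of two-quasiparticle errors.

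## I. Introduction

A certification protocol is useful on a large device only if it needs few copies and accepts a preparation that is good but imperfect. Projecting onto the target does both, but is as hard as preparing the target. With single-qubit measurements, both properties are known for stabilizer states [9] and for Haar-typical states [5, 6]. For a general $d$-qubit pure state, the best published bound is $O(d\epsilon^{-1})$ copies to reject infidelity $\epsilon$, with acceptance guaranteed below infidelity $\epsilon/(2d)$ [2].

Pure fermionic Gaussian states are a natural next class. They include Slater determinants and BCS states, can be highly entangled, and need no amplitude oracle. Dangniam, Premcharoen, Sripech and Chotibut [1] recently certified all of them with $O(d^2\epsilon^{-1})$ copies and one adaptive qubit. They asked whether the dependence on $d$ can be reduced and whether the test can be made robust for every Gaussian target. They also asked for a proof that $O(d\epsilon^{-1})$ copies suffice for Haar-typical Gaussian states, and for a direct fermionic proof of their gap bound.

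We ask whether any power of $d$ is needed. Our answer uses a freedom present in every Jordan–Wigner simulation, namely the order in which the modes are listed.

**Results.** Fix $\epsilon,\beta,\delta\in(0,1)$ and put $\lambda=C\ln(2d/\epsilon\beta)$, with $C$ a large absolute constant. Our protocols use

$$N=\left\lceil \frac{32\Lambda}{\epsilon}\ln\frac1\delta\right\rceil \tag{1}$$

copies. With confidence $1-\delta$, they reject infidelity at least $\epsilon$ and accept infidelity at most $\epsilon/(8\Lambda)$.

- For **every** pure Gaussian state and all but a fraction $\beta$ of the orderings, adaptive single-qubit measurements achieve $\Lambda=\exp O(\sqrt{\lambda\ln\lambda})$ (Theorem 1). At fixed $\epsilon$ and $\beta$, this is $d^{o(1)}$.
- For all but a Haar fraction $\beta$ of Gaussian states, Pauli measurements and **one adaptive qubit** achieve $\Lambda=O(\lambda^7)$ (Theorem 2). The dependence on $d$ is exponentially smaller than the one suggested numerically for the protocol of Ref. [1].

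The exceptional fraction affects only acceptance. Rejection holds for every target and ordering, even if the laboratory state is chosen with knowledge of both. We also obtain a bound independent of $d$ for Gaussian states with few particles (Corollary 1), and a short quasiparticle proof of the gap bound of Ref. [1].

Section II discusses earlier work and Sec. III sets up the formalism. Section IV presents the protocol and the theorems, and Sec. V lists what remains open. The longer proofs are in the appendices.

| Approach | Pure targets | Adaptive qubits | Copies | Infidelity accepted |
|---|---|---|---|---|
| Fidelity witness [8, 1] | all Gaussian | none | $O(d^3\epsilon^{-2})$ | $\Omega(\epsilon/d)$ |
| Certification walk [1] | all Gaussian | one | $O(d^2\epsilon^{-1})$ | $\Omega(\epsilon/d^2)$ |
| Decision-tree basis [2] | all | up to $d-1$ | $O(d\epsilon^{-1})$ | $\Omega(\epsilon/d)$ |
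| Two bases [5] | Haar-typical | none | $O(\epsilon^{-2})$ | $\Omega(\epsilon)$ |
| **Theorem 1** | each Gaussian state, most orderings | up to $d-1$ | $(d/\epsilon)^{o(1)}\epsilon^{-1}$ | $\epsilon/(d/\epsilon)^{o(1)}$ |
| **Theorem 2** | Haar-typical Gaussian | one | $\mathrm{polylog}(d/\epsilon)\,\epsilon^{-1}$ | $\epsilon/\mathrm{polylog}(d/\epsilon)$ |

*Table I. Single-qubit certification protocols, at constant $\beta$ and $\delta$.*

## II. Related works

**Certification of Gaussian states.** The witness of Gluza et al. [8] estimates the number of quasiparticles above the target. The protocol of Ref. [1] measures all but two qubits in the computational basis. Its walk has gap at least $2/[d(d-1)]$, with equality for products of pairs. The gap depends only on the occupation distribution, so reordering the modes does not improve that protocol.

**Oracle-based certification.** Huang, Preskill and Soleimanifar [3] certify almost all states, and Gupta, He and O'Donnell [2] certify all of them. Measuring in two bases was proposed in Ref. [4] and shown to give constant robustness for Haar-typical states in Ref. [5]; see also Refs. [6, 7]. These results do not cover Gaussian states, which have Haar measure zero. Our protocols also combine $Z$ and $X$ measurements, but the analysis is different.

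**Techniques.** The telescoping identity (6) is an operator form of an argument in Ref. [2]. Its use with Lemma 3 parallels the spectral independence method [13]. We also use local discrimination of two orthogonal states [10], the simulability of single-qubit measurements on matchgate states [11, 12], Stein–Hirschman interpolation [14], and the Ahlswede–Winter argument [16].

## III. Notation and background

The letter $C$ denotes absolute constants that may change from line to line. We assume $d\ge2$. Except in Proposition 1 and Corollary 1, $\lambda$ exceeds both a large absolute constant and $1+\ln d\ge H_d:=\sum_{k\le d}1/k$. We write $\psi\psi^\dagger$ for $|\psi\rangle\langle\psi|$.

### A. Verification based on single-qubit measurements

A *test* measures each qubit of one copy at most once, projectively, and then accepts or rejects. Bases may depend on classical randomness and earlier outcomes. Let $R$ be the POVM element of rejection, and let $Q=1-\psi\psi^\dagger$ for the target $\psi$. The test has *cost* $\Lambda$ and *defect* $\nu$ if

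$$Q\le\Lambda R,\qquad \langle\psi|R|\psi\rangle\le\nu .$$

**Lemma 1.** Suppose $\nu\le\epsilon/(8\Lambda)$. Test $N$ uncorrelated copies, with $N$ as in Eq. (1), and accept if at most $3N\epsilon/(4\Lambda)$ tests reject. With probability at least $1-\delta$, this rejects average infidelity at least $\epsilon$ and accepts average infidelity at most $\epsilon/(8\Lambda)$. The first guarantee needs no bound on $\nu$.

*Proof.* We have $Q/\Lambda\le R\le2\nu\psi\psi^\dagger+2Q$. The mean rejection rate is therefore at least $\epsilon/\Lambda$ in the first case and at most $\epsilon/(2\Lambda)$ in the second. Apply the multiplicative Chernoff bounds. ∎

A *stage* measures some of the qubits and produces a record $h$ of random choices and outcomes. Its Kraus operator $M_h$ is the bra of the outcomes times the square root of the probability of the choices. The *conditional target* $\psi_h$ is $M_h\psi$, normalized. If $M_h\psi=0$, we call $h$ *impossible* and set $\psi_h=0$. All our tests reject impossible records.

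For operators $A_h$ on the unmeasured qubits, write

$$[\![A]\!]=\sum_hM_h^\dagger A_hM_h .$$

In particular, $[\![Q]\!]$ is formed from $Q_h=1-\psi_h\psi_h^\dagger$. It is at most $1$ and annihilates $\psi$, so $[\![Q]\!]\le Q$.

Suppose the stage measures one single-qubit observable $\sigma$, with eigenvalues $\pm1$ and mean $\mu$ in $\psi$. The two projections of $\psi$ span the same space as $\psi$ and $\sigma\psi$. Hence

$$[\![Q]\!]=Q-e_\sigma e_\sigma^\dagger,\qquad e_\sigma=\frac{(\sigma-\mu)\psi}{\sqrt{1-\mu^2}}, \tag{2}$$

with $e_\sigma=0$ if $\mu=\pm1$. Thus $e_\sigma$ is the one error direction that the measurement erases.

**Lemma 2** (Walgate et al. [10])**.** Let $\phi\perp\psi$ be a unit vector. Some observable $\sigma$ on the first qubit has $e_\sigma\perp\phi$. Moreover, some test has $R\psi=0$ and $R\ge\phi\phi^\dagger$.

*Proof.* The equation $\langle\psi|\sigma|\phi\rangle=0$ imposes two real linear conditions on the axis of $\sigma$, so it has a solution. After either outcome, the conditional vectors of $\psi$ and $\phi$ are orthogonal. Repeat on each qubit in turn. At the end they are scalars, so one of them vanishes. Reject exactly the impossible records. ∎

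### B. Fermionic Gaussian states

Mode $j$ has Majorana operators $c_{2j-1},c_{2j}$. Our targets are pure Gaussian states of definite parity. An *ordering* is a permutation of the modes applied before the Jordan–Wigner map.

To describe measurements other than $Z$, we add one mode with Majorana operators $c_0$ and $c_{2k+1}$, where $k$ is the number of unmeasured qubits. We call $c_0$ the *memory*; it is only a bookkeeping device. A parity sector of the $k+1$ modes is identified with the $k$ qubits by

$$ic_0c_{2j-1}=Z_1\cdots Z_{j-1}X_j,\qquad ic_0c_{2j}=Z_1\cdots Z_{j-1}Y_j. \tag{3}$$

A *Gaussian state of $k$ qubits* will mean a pure Gaussian state of these $2k+2$ operators. The target has this form, with the extra mode empty.

Write $c(f)=\sum_af_ac_a$ for real $f$. Measuring a Majorana bilinear preserves Gaussianity [11], and we use two kinds of such measurements.

1. On any qubit, $Z_j=-ic_{2j-1}c_{2j}$. Measuring it removes mode $j$.
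2. On the first unmeasured qubit, every observable is $\sigma=ic(f_1)c(f_2)$ for an oriented orthonormal frame $(f_1,f_2,n)$ of the space $\mathbb R^3$ with coordinates $0,1,2$. The strings (3) of the remaining qubits equal $c_0c_1c_2c_a=-\sigma\, ic(n)c_a$, so $\pm c(n)$ becomes the new memory.

Outcomes also flip known signs of Majorana operators, which only relabels later outcomes. Conditional vectors, viewed as fermionic vectors, therefore do not depend on the order of the modes that are still unmeasured.

Let $J_{ab}=\langle ic_ac_b\rangle$ for $a\neq b$, with $J_{aa}=0$. This matrix is real, antisymmetric and orthogonal. Define

$$b(f)=\tfrac12\bigl(c(f)+ic(Jf)\bigr),\qquad \eta(f)=c(f)\psi .$$

Then $b(f)\psi=0$ and $c(f)=b(f)+b(f)^\dagger$. The vectors $\eta_a=c_a\psi$ span the one-quasiparticle space $\mathfrak h$, and $b(f)$ is the annihilation operator of $\eta(f)$. Their Gram matrix $1-iJ$ is twice a projector, so $\sum_a\eta_a\eta_a^\dagger=2$ on $\mathfrak h$.

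Let $\Pi_2$ project onto the two-quasiparticle space $\wedge^2\mathfrak h$. For $\phi\in\wedge^2\mathfrak h$, put $w_a=\|b_a\phi\|^2$. Then

$$w_a\le\|\phi\|^2,\qquad\sum_aw_a=4\|\phi\|^2. \tag{4}$$

If $\sigma=ic(f_1)c(f_2)$, a nonzero $e_\sigma$ is proportional to $\eta(f_1)\wedge\eta(f_2)$. For any unit $f$ in the plane of $f_1,f_2$, we can write $e_\sigma=\eta(f)\wedge\xi$ with $\xi$ a unit vector. Consequently,

$$|\langle e_\sigma|\phi\rangle|\le\|b(f)\phi\|. \tag{5}$$

**Lemma 3.** For a Gaussian state of $k$ qubits, $F:=\sum_{j}e_{Z_j}e_{Z_j}^\dagger\le2\Pi_2$.

*Proof.* By Eq. (5), $|\langle e_{Z_j}|\phi\rangle|^2\le(w_{2j-1}+w_{2j})/2$. Sum over $j$ and use Eq. (4). ∎

Let $[\![\cdot]\!]_k$ refer to measuring $Z$ on all but $k$ uniformly random qubits, with $F=0$ on impossible records. By Eq. (2), measuring one more random qubit subtracts $F/k$ from $Q$. Hence, for any $k_0\le d$,

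$$Q=[\![Q]\!]_{k_0}+\sum_{k=k_0+1}^d\frac1k[\![F]\!]_k. \tag{6}$$

Lemma 3 also gives $[\![Q]\!]_{k-1}\ge(1-2/k)[\![Q]\!]_k$, so

$$[\![Q]\!]_2\ge\frac{2}{d(d-1)}\,Q. \tag{7}$$

Equation (7) is the gap bound of Ref. [1]. We will use Eq. (6) differently: it shows that, at the price of a factor $2H_d$, it suffices to detect two-quasiparticle errors.

## IV. Results

### A. Protocol

We track how far the conditional target is from a computational-basis state by

$$V=\sum_j\mathrm{Var}(Z_j),$$

summed over the unmeasured qubits. Small $V$ can be handled in any ordering.

**Proposition 1 (Dilute test).** Let $\lambda\ge1$. Every Gaussian state of $k$ qubits with $V\le v$ has a test of cost $B=O(\lambda(v+\lambda))$ and defect $2e^{-\lambda}$.

The test and its analysis are in Appendix A. The main protocol reduces $V$ until this test applies. Its parameters are

$$q=\sqrt{\lambda/\ln\lambda},\qquad u=\lambda^{-2},\qquad v=\lambda^{4q+2},\qquad K=e^{4\lambda/q}, \tag{8}$$

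together with $B$ from Proposition 1.

> **Algorithm 1 (one copy).** Reject whenever the record becomes impossible.
>
> 1. Draw $k\in\{0,\dots,d\}$ with weight $1$ for $k=0$ and weight $2KB/k$ otherwise. Measure $Z$ on all but $k$ uniformly random qubits. If $k=0$, accept.
> 2. Compute the number $\kappa$ of Proposition 2 for the conditional target. Reject if $\kappa>K$.
> 3. *Sweep.* While the conditional target has $V>v$, measure the first unmeasured qubit. With probability $1-u$, measure $X$. With probability $u$, measure an observable $\sigma'$ with $e_{\sigma'}\perp e_X$.
> 4. Run the dilute test on the remaining qubits.

The observable $\sigma'$ exists by Lemma 2. We choose it by a fixed rule that depends only on the conditional fermionic state and the mode being measured.

### B. Efficiency bound

An $X$ measurement erases a pair of quasiparticles only if one occupies the memory and the other occupies the next mode. This is unlikely when the next mode is random and $V$ is large. Such an estimate concerns one fixed error, whereas soundness requires all errors at once, including those tailored to the ordering. The occasional measurements of $\sigma'$ let us pass from the first statement to the second.

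**Proposition 2 (Sweep).** To each Gaussian state of $k\le d$ qubits and each ordering of its modes one can assign a number $\kappa$ such that

$$\Pi_2\le\kappa\,[\![Q]\!]_{\rm sweep}.$$

For each fixed state and a uniformly random ordering, $\mathbb E\,\kappa^q\le Cd^2$.

The proof occupies Appendices B and C.

**Theorem 1.** Let $\psi$ be any pure fermionic Gaussian state of $d$ modes, let $\epsilon,\beta\in(0,1)$, and put $\lambda=C\ln(2d/\epsilon\beta)$. In every ordering, Algorithm 1 has cost

$$\Lambda=\exp O\bigl(\sqrt{\lambda\ln\lambda}\bigr).$$

In all but a fraction $\beta$ of the orderings, its defect is at most $\epsilon/(8\Lambda)$, so both guarantees of Lemma 1 hold. A variant with the same bounds uses $\mathrm{poly}(d,1/\epsilon,1/\beta)$ arithmetic operations per copy.

*Proof.* *Soundness.* Fix a record of step 1 with $k\ge1$, and let $R'$ be the rejection operator of the remaining steps. We claim that $F\le2KB\,R'$. If the record is impossible or $\kappa>K$, then $R'=1$ and the claim holds. Otherwise, Lemma 3 and the two propositions give

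$$F\le2\Pi_2\le2K[\![Q]\!]_{\rm sweep}\le2KB\,R'.$$

The rejection operator for $k=0$ is $[\![Q]\!]_0$. Equation (6) with $k_0=0$ now gives $Q\le\Lambda R$ with $\Lambda=1+2KBH_d$. By Eq. (8), $\ln\Lambda\le8\sqrt{\lambda\ln\lambda}+O(\ln\lambda)$.

*Completeness.* Run the test on $\psi$ in a uniformly random ordering. The conditional fermionic state after step 1 is independent of the ordering. By Markov's inequality, step 2 rejects with probability at most $Cd^2K^{-q}=Cd^2e^{-4\lambda}\le e^{-\lambda}$. Step 4 rejects with probability at most $2e^{-\lambda}$.

The defect therefore exceeds $3e^{-\lambda}/\beta$ in at most a fraction $\beta$ of the orderings. Since $\Lambda\le e^{\lambda/2}$, our choice of $\lambda$ gives $3e^{-\lambda}/\beta\le\epsilon/(8\Lambda)$.

Appendix E gives the efficient variant. ∎

A state with mean particle number $n$ has $V\le4n$. Proposition 1 with $\lambda=C\ln((n+2)/\epsilon)$ therefore gives a bound that does not involve $d$.

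**Corollary 1.** In every ordering, a pure Gaussian state with mean particle number $n$ has a test satisfying Lemma 1 with $\Lambda=O(\lambda(n+\lambda))$, where $\lambda=C\ln((n+2)/\epsilon)$.

### C. Haar-typical Gaussian states

For a Haar-random Gaussian target, the sweep can use $X$ alone and stop at a predetermined place.

**Theorem 2.** Fix an ordering, and let $\epsilon,\beta,\lambda$ be as in Theorem 1. Every pure Gaussian state has a test of cost $\Lambda=O(\lambda^7)$ in which all qubits but one are measured in Pauli bases drawn in advance. For all but a Haar fraction $\beta$ of Gaussian states, its defect is at most $\epsilon/(8\Lambda)$. A variant with the same bounds uses $\mathrm{poly}(d,\lambda)$ arithmetic operations per copy.

The test measures $Z$ on a random subset, and then $X$ from one end until $O(\lambda^3)$ qubits remain. It finishes with a version of the test of Ref. [1]. Appendix D gives the details and the proof.

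## V. Summary and Discussion

For every pure Gaussian state, in almost every ordering, the copy complexity and the loss in tolerance grow more slowly than any power of $d$. The bounds are asymptotic, and we claim no advantage at present device sizes. Several questions remain.

**Worst-case orderings.** Theorem 1 does not guarantee acceptance in a prescribed ordering, and the exceptional orderings depend on the target. General Gaussian preparation circuits have linear depth in any ordering [17], but a random ordering gives up geometric locality. We do not know whether $o(d)$ copies suffice for every Gaussian state in every ordering.

**Perfect completeness.** Our tests reject on rare records for which the analysis fails. This is why $\Lambda$ depends on $\epsilon$, and why Refs. [1, 2] give better bounds when $\epsilon\to0$ at fixed $d$.

**Dimension and adaptivity.** We do not know whether $\Lambda$ can be made constant in either theorem, or how much of the adaptivity in Theorem 1 is necessary.

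## Appendix A: The dilute test

The test is recursive and carries a budget $B\ge1$. It rejects if $B<5$ or the record is impossible. Otherwise it accepts if no qubit remains.

Write the Schmidt decomposition across the first qubit as

$$\psi=\sqrt{1-p}\,|0\rangle\psi_0+\sqrt p\,|1\rangle\psi_1,\qquad p\le\tfrac12,$$

where $|0\rangle,|1\rangle$ denote the Schmidt basis. If $p=0$, measure in this basis and keep the budget. If $p>0$, proceed as follows.

- With probability $1-2/B$, measure in the Schmidt basis. Continue with budget $B_0=B-6p$ after outcome $0$, and with budget $B_1=B-4$ after outcome $1$.
- With probability $2/B$, choose a uniform sign and measure in the basis
$$|0_\pm\rangle=\sqrt{1-p}\,|0\rangle\pm\sqrt p\,|1\rangle,\qquad|1_\pm\rangle=\sqrt{1-p}\,|1\rangle\mp\sqrt p\,|0\rangle .$$
After $0_\pm$, continue with budget $B_0$. After $1_\pm$, the conditional target is $(\psi_1\mp\psi_0)/\sqrt2$. Finish with the test of Lemma 2 for $\phi=(\psi_1\pm\psi_0)/\sqrt2$.

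**Cost.** We prove $Q\le BR$ by induction on the number of qubits. The terminal cases and the case $p=0$ are immediate. For $p>0$, put

$$A_x=|x\rangle\langle x|\otimes(1-\psi_x\psi_x^\dagger),\qquad e=\sqrt{1-p}\,|1\rangle\psi_1-\sqrt p\,|0\rangle\psi_0,$$

so that $Q=A_0+A_1+ee^\dagger$.

The vectors $|1_\pm\rangle(\psi_1\pm\psi_0)/\sqrt2$ average to $e/\sqrt2$. Their projectors therefore average to at least $ee^\dagger/2$.

After outcome $0_\pm$, the conditional target is proportional to $(1-p)\psi_0\pm p\psi_1$. Let $A$ be the average over signs of $|0_\pm\rangle\langle0_\pm|$ tensored with the projector onto the complement of this target. We claim

$$A+A_1\ge(1-3p)A_0. \tag{A1}$$

All three operators preserve $\mathbb C^2\otimes\mathrm{span}(\psi_0,\psi_1)$. On its orthogonal complement, $A\ge(1-p)A_0$. On the subspace itself, $A$ is the average of the projectors onto

$$n_\pm=|0_\pm\rangle\bigl((1-p)\psi_1\mp p\psi_0\bigr)/z,\qquad z^2=(1-p)^2+p^2 .$$

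Their mean $\bar n$ satisfies

$$(1-p)^{3/2}|0\rangle\psi_1=z\bar n+p^{3/2}|1\rangle\psi_0 .$$

Since $z^2+p^3\le1$, Cauchy–Schwarz gives $(1-p)^3A_0\le\bar n\bar n^\dagger+A_1\le A+A_1$ on this subspace. This proves Eq. (A1).

The induction hypothesis, Eq. (A1) and $B_1\le B_0$ now give

$$BR\ge\frac{(B-2)A_0+2A}{B_0}+\frac{B-2}{B_1}A_1+ee^\dagger\ge\frac{B-6p}{B_0}A_0+\frac{B-4}{B_1}A_1+ee^\dagger=Q .$$

**Defect.** On input $\psi$, the test rejects only by exhausting its budget. We first show that $V$ stays small.

Fix for each qubit its more likely initial $Z$ value. Let $D_t$ count the qubits that are unmeasured after $t$ steps and differ from that value. Then $\langle D_0\rangle\le v/2$, and $V\le4\langle D_t\rangle$ in every conditional target.

After particle–hole flips, $D_0$ plus the occupation of the extra mode is the particle number of a pure Gaussian state. By the Bloch–Messiah decomposition [15], such a state is a product of one- and two-mode states in a suitable orbital basis. Its particle number is thus a sum of independent variables in $[0,2]$. Using $e^{x/2}\le1+x$ on that interval gives $\langle e^{D_0/2}\rangle\le e^{v/2+1}$.

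The conditional expectations $\langle e^{D_t/2}\rangle$ form a supermartingale and dominate $e^{V/8}$. By the maximal inequality, except with probability $e^{-\lambda}$, we have at all times

$$V\le v':=4v+8+8\lambda .$$

A step spends at most $4$ units of budget, and at most $10p\le5\,\mathrm{Var}(Z_1)$ on average. Measuring other qubits does not increase the mean conditional variance of $Z_j$. The expected future spending from any point is therefore at most $5V$.

Divide the run into phases, each ending as soon as it has spent more than $10v'$. A phase spends at most $10v'+4$. By Markov's inequality, a phase that begins with $V\le v'$ is completed with conditional probability at most $1/2$. With

$$B=5+\lceil2\lambda\rceil(10v'+4),$$

the defect is at most $e^{-\lambda}+2^{-2\lambda}\le2e^{-\lambda}$. This proves Proposition 1. ∎

## Appendix B: Quasiparticles under one measurement

Fix a Gaussian state and $\phi\in\wedge^2\mathfrak h$. Put

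$$g(f)=b(f)\phi,\qquad s=w_1+w_2,\qquad\Delta=J_{01}^2+J_{02}^2 .$$

Define $r\in\mathbb R^3$ by $f\cdot Jf'=r\cdot(f\times f')$ for $f,f'\in\mathbb R^3$. Then $|r|$ is the length of the Bloch vector of the first qubit, and $|r|^2=\langle Z_1\rangle^2+\Delta\le1$.

Every plane in $\mathbb R^3$ contains a unit vector $f$ with $f_0=0$, and such a vector has $\|g(f)\|^2\le s$. By Eq. (5), every observable on the first qubit satisfies

$$|\langle e_\sigma|\phi\rangle|^2\le s. \tag{B1}$$

**Lemma 4.** Measure $\sigma$ on the first qubit, with projectors $P_x=(1+x\sigma)/2$. For each possible outcome, $P_x\phi$ lies in the span of $\psi_x$ and its two-quasiparticle space. Let $w_0'$ be the weight of $P_x\phi$ on the new memory, summed over possible outcomes. Then

$$w_0'\le w_0+4s\quad\text{for every }\sigma,\qquad w_0'\le|r|^2w_0+4s\quad\text{for }\sigma=X .$$

*Proof.* Temporarily label the frame $(f_1,f_2,n)$ by $0,1,2$, so that $\sigma=ic_0c_1$ and $\mu=J_{01}$. Then $P_xc_1=ixP_xc_0$. After this substitution, the coefficients of $P_xc_0$ in $2P_xb_0$, $2P_xb_1$ and $2P_xb_2$ are

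$$1+x\mu,\qquad ix(1+x\mu),\qquad iJ_{02}-xJ_{12}. \tag{B2}$$

For a possible outcome, $1+x\mu>0$. The relation $P_xb_0\psi=0$ then expresses $P_xc_0\psi$ as a combination of the vectors $c_aP_x\psi$ with $a\ge2$. Hence $P_x$ maps every quadratic polynomial applied to $\psi$ to a quadratic polynomial in the remaining operators applied to $P_x\psi$. This is the first claim.

Let $r_\perp=r-\mu n$, whose components in this frame are $(J_{12},-J_{02},0)$. By Eq. (B2), the coefficient of $P_xc_0$ vanishes in $2P_x\,b\bigl(n+xr_\perp/(1+x\mu)\bigr)$. This operator therefore equals $(c(n)+ic(t))P_x$ for a real vector $t$ on the remaining coordinates. It annihilates $\psi$. Since $c(t)\psi_x$ determines a real $t$ uniquely, the conditional annihilation operator $b_x(n)$ obeys

$$b_x(n)P_x=P_x\,b\!\left(n+\frac{x\,r_\perp}{1+x\mu}\right).$$

If $|\mu|=1$, then $r_\perp=0$ and $w_0'\le\|g(n)\|^2$, which implies both bounds. Otherwise set $m=r_\perp/\sqrt{1-\mu^2}$, so that $m\perp n$ and $|m|\le|r|$. Since $x/(1+x\mu)=(x-\mu)/(1-\mu^2)$,

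$$w_0'=\left\|g(n)+\frac{\sigma-\mu}{\sqrt{1-\mu^2}}\,g(m)\right\|^2 .$$

On a one-quasiparticle vector $g$, normal ordering gives

$$-i(\sigma-\mu)g=\eta(f_1)\wedge\eta(f_2)\wedge g+\eta(f_1)\langle\eta(f_2)|g\rangle-\eta(f_2)\langle\eta(f_1)|g\rangle .$$

Take $g=g(m)$ and divide by $\sqrt{1-\mu^2}$. The three-particle term has norm at most $\|g(m)\|$. The one-particle term equals $\langle e_\sigma|\phi\rangle\,\eta(m)$ up to a phase. By Eq. (B1), applied to the planes of $(f_1,f_2)$ and $(n,m)$, both $|\langle e_\sigma|\phi\rangle|$ and $|\langle\eta(m)|g(n)\rangle|$ are at most $\sqrt s$. Thus

$$w_0'\le\|g(n)\|^2+\|g(m)\|^2+3s .$$

Return to the original coordinates. Since $nn^{\mathsf T}+mm^{\mathsf T}\le1$ on $\mathbb R^3$, the first two terms sum to at most $w_0+s$. For $\sigma=X$, we have $\|g(n)\|^2=w_2$ and $\|g(m)\|^2\le|m|^2(w_0+w_1)$, which gives the sharper bound. ∎

We also need the effect of a local correction $\chi$ that is a combination of two orthogonal vectors $e_\sigma,e_{\sigma'}$ of the first qubit:

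$$w_0(\phi+\chi)\le w_0+C\bigl(\|\chi\|^2+s+\Delta\|\phi\|^2\bigr),\qquad s(\phi+\chi)\le2s+4\|\chi\|^2. \tag{B3}$$

Only the cross term in the first inequality needs an argument. Write $e_\sigma=\eta(f)\wedge\xi$ with $f_0=0$. Then

$$b_0e_\sigma=\langle\eta_0|\eta(f)\rangle\,\xi-\langle\eta_0|\xi\rangle\,\eta(f).$$

Here $|\langle\eta_0|\eta(f)\rangle|\le\sqrt\Delta$ and $|\langle\eta(f)|b_0\phi\rangle|=|\langle\eta_0|g(f)\rangle|\le\sqrt s$. So $|\langle b_0\phi|b_0e_\sigma\rangle|\le\sqrt\Delta\|\phi\|+\sqrt s$, and likewise for $\sigma'$. This gives Eq. (B3).

## Appendix C: Proof of Proposition 2

We express each two-quasiparticle error as an average of errors that survive the sweep. We then bound this representation by interpolation.

### 1. An analytic family

At one step of the sweep, write $e=e_X$ and $e'=e_{\sigma'}$, which are orthogonal. For $\phi\in\wedge^2\mathfrak h$, put $\alpha=\langle e|\phi\rangle$ and $\alpha'=\langle e'|\phi\rangle$, and decompose $\phi=\phi_\perp+\alpha e+\alpha'e'$. For complex $\zeta$, define

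$$\phi_X=\phi_\perp+(1-u)^{-(1+\zeta)/2}\alpha'e',\qquad\phi_{\sigma'}=\phi_\perp+u^{-(1+\zeta)/2}\alpha e .$$

Assign to each child record its Kraus operator applied to $\phi_X$ or $\phi_{\sigma'}$, according to the observable measured.

Each of these two vectors is orthogonal to $\psi$ and to the direction its measurement erases. Every child vector is therefore orthogonal to its conditional target. By Lemma 4, it is again a two-quasiparticle vector if the record is possible. Iterate until the sweep stops or the record becomes impossible. This defines a linear map $T(\zeta):\phi\mapsto(\phi_h)_h$, with $\phi_h\perp\psi_h$.

The squared norms of the children of $\phi$ sum to

$$\|\phi_\perp\|^2+u^{-\mathrm{Re}\,\zeta}|\alpha|^2+(1-u)^{-\mathrm{Re}\,\zeta}|\alpha'|^2. \tag{C1}$$

We use three values of $\mathrm{Re}\,\zeta$.

At $\mathrm{Re}\,\zeta=0$, Eq. (C1) shows that $T(\zeta)$ is an isometry in every ordering.

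At $\zeta=1$, we have $(1-u)\phi_X+u\phi_{\sigma'}=\phi$, and so by induction $\phi=\sum_hM_h^\dagger\phi_h$. For any vector $\theta$,

$$|\langle\phi|\theta\rangle|=\Bigl|\sum_h\langle\phi_h|Q_hM_h\theta\rangle\Bigr|\le\|T(1)\|\,\|\phi\|\,\langle\theta|[\![Q]\!]_{\rm sweep}|\theta\rangle^{1/2}. \tag{C2}$$

This is the first claim of the proposition, with $\kappa=\|T(1)\|^2$.

At $\mathrm{Re}\,\zeta=q$, we will bound the average over orderings for one fixed $\phi$.

### 2. Averaging over the next mode

Let $\mathrm{Re}\,\zeta=q$ and $U=u^{-q}$. By Eq. (8), $v=\lambda^2U^2$ and $qu\le1/\lambda$.

Reveal the ordering one mode at a time. Consider a record that is still running, with $k$ modes left and vector $\phi$. Its conditional target and $\phi$ depend only on the modes already revealed. The next mode is uniform among the remaining $k$. Averaging over it gives

$$\mathbb Es\le\frac{4\|\phi\|^2}k,\qquad\mathbb E\Delta\le\frac1k,\qquad\mathbb E|r|^2\le1-\frac{V-1}k,\qquad\mathbb E|\alpha|^2\le\frac{5w_0}k. \tag{C3}$$

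The first bound is Eq. (4). The next two use that row $0$ of $J$ is a unit vector.

For the last, suppose mode $j$ comes next. If $J_{0,2j-1}^2\le1/2$, then $|\alpha|^2\le2|\langle\eta_{2j-1}|b_0\phi\rangle|^2$, and these bounds sum over $j$ to at most $4w_0$. At most one mode has $J_{0,2j-1}^2>1/2$, and for that mode $|\alpha|^2\le w_0$ by Eq. (5).

Let $\|\phi'\|^2$ and $w_0'$ denote sums over the children, with memory weight zero on impossible records. We have $|\alpha'|^2\le s$ and $(1-u)^{-q}\le1+2qu$. Equations (C1) and (C3) give

$$\mathbb E\|\phi'\|^2\le\|\phi\|^2+\frac{5Uw_0}k+\frac{8\|\phi\|^2}{\lambda k}. \tag{C4}$$

By Eq. (B1), the corrections satisfy

$$(1-u)\|\phi_X-\phi\|^2+u\|\phi_{\sigma'}-\phi\|^2\le CUs .$$

Apply Lemma 4 to $\phi_X$ and $\phi_{\sigma'}$, and use Eq. (B3). This gives

$$w_0'\le\bigl((1-u)|r|^2+u\bigr)w_0+CU\bigl(s+\Delta\|\phi\|^2\bigr).$$

A running record has $V>v$, so

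$$\mathbb Ew_0'\le\Bigl(1-\frac v{2k}\Bigr)w_0+\frac{CU\|\phi\|^2}k. \tag{C5}$$

Define the potential $\Phi=\|\phi\|^2+w_0/(\lambda U)$. Since $v/(2\lambda U)=\lambda U/2$ and $\lambda\ge20$, Eqs. (C4) and (C5) combine to

$$\mathbb E\Phi'\le\Bigl(1+\frac C{\lambda k}\Bigr)\Phi-\frac{\lambda U}{4k}\,w_0. \tag{C6}$$

Stopped records keep their potential. Sum over records and iterate, using $H_d\le\lambda$. This gives $\mathbb E\|T(\zeta)\phi\|^2\le C\|\phi\|^2$.

The two-quasiparticle space has dimension at most $d^2$. Summing over an orthonormal basis of it, we obtain

$$\mathbb E\|T(q+it)\|^2\le Cd^2\qquad\text{for all real }t. \tag{C7}$$

### 3. Interpolation

For each ordering, the entries of $T(\zeta)$ are finite sums of exponentials, bounded on the strip $0\le\mathrm{Re}\,\zeta\le q$. Hence $\ln\|T(\zeta)\|$ is subharmonic and bounded above there. Its value at $\zeta=1$ is at most its boundary average under harmonic measure [14].

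The left boundary contributes zero, and the right boundary has mass $1/q$. Thus there is a probability measure $\pi$ on $\mathbb R$, depending only on $q$, such that

$$q\ln\|T(1)\|^2\le\int\ln\|T(q+it)\|^2\,d\pi(t).$$

By Jensen's inequality, $\kappa^q\le\int\|T(q+it)\|^2d\pi(t)$. Averaging over orderings and using Eq. (C7) gives $\mathbb E\kappa^q\le Cd^2$. ∎

## Appendix D: Proof of Theorem 2

### 1. The final test

**Lemma 5.** Every Gaussian state of $k\ge2$ qubits has a test of cost $18k^2$ and defect zero that uses Pauli measurements and one adaptive qubit.

*Proof.* Measure $Z$ on all but two random qubits. By Eq. (7), it suffices to achieve cost $36$ on an arbitrary pure two-qubit state.

Measure one of its six single-qubit Paulis, chosen uniformly. Then measure the other qubit in a basis containing its conditional target, and reject on the orthogonal outcome. By Eq. (2), $R=Q-\frac16\sum_\sigma e_\sigma e_\sigma^\dagger$. If two of the six vectors have overlap at most $5/6$, then $R\ge Q/36$.

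Let $\varrho$ be the common length of the two Bloch vectors. Suppose $\varrho\le5/6$. Two Paulis on the same qubit, with means $\mu,\mu'$, give squared overlap

$$1-\frac{1-\varrho^2}{(1-\mu^2)(1-\mu'^2)}\le\varrho^2,$$

as required.

Suppose instead $\varrho>5/6$, and choose on each qubit a Pauli with $\mu^2\le1/3$. The Schmidt decomposition shows that their covariance is at most $\sqrt{1-\varrho^2}$ in absolute value. Their overlap is at most $\frac32\sqrt{1-\varrho^2}<5/6$. ∎

### 2. The $X$ sweep on a random state

Let $\ell=\lceil C\lambda^3\rceil$, and consider a Gaussian state of definite parity on $k$ qubits, with $8\ell<k\le d$. Measure $X$ on its first $k-\ell$ qubits. Let $L=Q-[\![Q]\!]$ be the projector onto the erased errors. Let $F_{\rm left}$ be the part of $F$ with $j\le\lceil k/2\rceil$.

**Lemma 6.** For a Haar-random Gaussian state, $\|LF_{\rm left}L\|\le C\lambda^2/\ell$ except with probability $4e^{-\lambda}$.

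*Proof.* The measurement is equivalent to measuring the disjoint *links* $ic_{2i}c_{2i+1}$ for $0\le i\le n:=k-\ell-1$. For distinct links $i,i'$, put

$$y_{ii'}=Lc_{2i+1}c_{2i'}\psi,\qquad Y_{ii'}=y_{ii'}y_{ii'}^\dagger .$$

Then

$$LF_{\rm left}L=\sum_{j\le\lceil k/2\rceil}\frac{Y_{j-1,j}}{1-\langle Z_j\rangle^2}. \tag{D1}$$

*Each term is small.* Measure all links except $i$ and $i'$, obtaining a conditional state $\psi'$. Let $P_x$ be the four projectors of these two links. Then $\|y_{ii'}\|^2$ is at most the Born average over $\psi'$ of

$$\sum_x\frac{|\langle\psi'|P_xc_{2i+1}c_{2i'}|\psi'\rangle|^2}{\langle\psi'|P_x|\psi'\rangle}. \tag{D2}$$

Let $a$ be the largest absolute covariance in $\psi'$ among the four Majorana operators of the two links. Each numerator is at most $a^2$. By Wick's theorem, each denominator is at least $(1-2a-3a^2)/4$, which exceeds $1/8$ if $a\le1/6$. Since Eq. (D2) never exceeds $1$, it is at most $36a^2$ in all cases.

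The law of $\psi'$ is invariant under rotations of the unmeasured operators among $c_1,\dots,c_{2k}$. Each of the six covariances either involves $c_0$ and vanishes, or is a coordinate of a rotation-invariant vector of norm at most $1$ in dimension at least $2\ell$. Its $2p$-th moment is therefore at most $(p/\ell)^p$. Jensen's inequality gives

$$\mathbb E\|y_{ii'}\|^{2p}\le6(36p/\ell)^p .$$

Take $p=\lceil4\lambda\rceil$ and apply Markov's inequality and a union bound. Except with probability $e^{-\lambda}$, all $\|Y_{ii'}\|\le\rho:=C\lambda/\ell$. The same moment estimate gives $\langle Z_j\rangle^2\le1/2$ for all $j$, except with probability $e^{-\lambda}$.

*The sum is small.* Set aside $j=1$ in Eq. (D1), and split the other indices by parity. Within each class, the pairs $\{j-1,j\}$ are disjoint.

A permutation of links $1,\dots,n$ is a Gaussian unitary that preserves both Haar measure and the measurement. The norm of $\sum_jY_{j-1,j}$ over one class therefore has the same law as that of

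$$S=\sum_jY_{\tau(j-1),\tau(j)},$$

where $\tau$ is a uniform permutation independent of $\psi$.

Fix $\psi$ with all $\|Y_{ii'}\|\le\rho$, and reveal the terms of $S$ one at a time. At least $k/4$ links remain unused throughout. Also $\sum_{i\ne i'}Y_{ii'}\le8$, because

$$\sum_{a,b}|\langle\eta_a\wedge\eta_b|\phi\rangle|^2=8\|\phi\|^2\qquad\text{for }\phi\in\wedge^2\mathfrak h .$$

Each term thus has conditional mean at most $C/k^2$.

All terms act on a fixed space of dimension at most $k^2$. On this space, the Golden–Thompson inequality and $e^{Y/\rho}\le1+2Y/\rho$ give

$$\mathbb E\,\mathrm{Tr}\,e^{S/\rho}\le k^2e^{C/(k\rho)}\le Ck^2 .$$

Hence $\|S\|\le C\rho\lambda$ except with probability $e^{-\lambda}$. Adding the two classes and the term $j=1$ proves the lemma. ∎

### 3. Assembling the test

If $d\le8\ell$, use Lemma 5. Otherwise put $\Lambda_0=18(8\ell)^2$.

Let $R_0$ be the test that measures $Z$ on all but $8\ell$ random qubits and then applies Lemma 5.

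For $k>8\ell$, let $R_{k,\rm left}$ measure $Z$ on all but $k$ random qubits, measure $X$ on the first $k-\ell$ of the rest, and apply Lemma 5. It also rejects if the conditional target after the $Z$ measurements has $\|LF_{\rm left}L\|>1/(8\lambda)$. Define $R_{k,\rm right}$ in the same way from the other end. Reversing the qubits preserves the set of Majorana bilinears up to signs, and hence preserves Gaussian states of definite parity and their Haar measure.

If the norm check passes, the splitting $Q=[\![Q]\!]+L$ and Lemma 3 give

$$F_{\rm left}\le4[\![Q]\!]+2LF_{\rm left}L\le4[\![Q]\!]+\frac Q{4\lambda}.$$

If it fails, the conditional rejection operator is $1$. Insert these bounds in Eq. (6) with $k_0=8\ell$, using $F\le F_{\rm left}+F_{\rm right}$:

$$Q\le\Lambda_0R_0+\sum_{k>8\ell}\frac{4\Lambda_0}k\bigl(R_{k,\rm left}+R_{k,\rm right}\bigr)+\frac{H_d}{2\lambda}\,Q .$$

The last term is at most $Q/2$. Mixing the tests with the displayed weights gives cost $\Lambda\le2\Lambda_0(1+8H_d)=O(\lambda^7)$ for every target.

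For a Haar-random target and Born-distributed $Z$ outcomes, the conditional target is Haar-distributed within its parity sector, by rotation invariance. Lemma 6 therefore bounds the mean defect by $4e^{-\lambda}$. Markov's inequality finishes the proof as in Theorem 1. ∎

## Appendix E: Classical processing

Every conditional target is Gaussian and is stored by its covariance matrix. By Lemma 4, every other vector in the protocols is a quadratic polynomial applied to the conditional target. Bases, inner products and outcome probabilities can thus be computed by Wick's theorem in polynomial time. Only the two norm checks involve sums over exponentially many records, and we estimate them by sampling.

**Theorem 1.** Take $\zeta=1$ and an orthonormal basis $\phi_1,\dots,\phi_D$ of the two-quasiparticle space, where $D\le d^2$. For a partial record $h$, let $\tau_h=\sum_i\|\phi_{i,h}\|^2$. By Eq. (C1), the masses of its children sum to $f_h\tau_h$, with $1\le f_h\le1/u$.

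Sample a path by choosing each child in proportion to its mass. If $\omega_h$ is the product of the factors $f$ before $h$, then $\tau_h=D\,\omega_h\Pr[h]$. *Cut* a path as soon as $\omega_h>e^{4\lambda}$. Let $\gamma$ be the total mass of the cut records, and let $T'$ be $T(1)$ restricted to uncut records.

Then $\|T'\|^2\le\kappa$. Treating the cut records separately in Eq. (C2) gives

$$\Pi_2\le2\|T'\|^2[\![Q]\!]_{\rm sweep}+2\gamma Q. \tag{E1}$$

We next bound $\gamma$. Repeat the argument of Appendix C.2 for $\sum_h\omega_h\Phi_h$, with $\Phi$, $w_0$, $|\alpha|^2$ and $|\alpha'|^2$ summed over the basis. The estimates there also hold at $\zeta=1$. The extra factor $f_h$ adds to the children's potential at most

$$2f_h(f_h-1)\tau_h\le C\bigl(u^{-2}|\alpha|^2+u|\alpha'|^2\bigr).$$

Since $q\ge2$, Eq. (C3) bounds the mean of this by $C(Uw_0+u\tau_h)/k$. The negative term of Eq. (C6) absorbs the first part, and a larger constant absorbs the second. Hence $\mathbb E\sum_h\omega_h\tau_h\le CD$, and $\mathbb E\gamma\le Cd^2e^{-4\lambda}$.

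Both $T'^\dagger T'$ and $\gamma$ are expectations over sampled paths of computable quantities bounded by $De^{4\lambda}/u$. With $e^{O(\lambda)}=\mathrm{poly}(d,1/\epsilon,1/\beta)$ samples, we estimate $\|T'\|^2$ and $\gamma$ to within $1/(64\lambda)$, except with probability $e^{-\lambda}$.

In step 2, reject if the estimates exceed $K+1$ and $1/(32\lambda)$, respectively, for either quantity. In a random ordering this happens with probability $O(e^{-\lambda})$, so completeness is unchanged.

If the estimates are accurate and pass, Eq. (E1) gives $\Pi_2\le6K[\![Q]\!]_{\rm sweep}+Q/(8\lambda)$. If they are inaccurate, we use $\Pi_2\le Q$. In Eq. (6), the additional terms total at most

$$2H_d\Bigl(\frac1{8\lambda}+e^{-\lambda}\Bigr)Q\le\frac Q2 .$$

Replacing $K$ by $6K$ in the weights of step 1 therefore increases $\Lambda$ by a factor of at most $12$.

**Theorem 2.** The required norm is that of the Gram matrix $\langle e_{Z_i}|L|e_{Z_j}\rangle$, which is a sum over the $X$ outcomes. Sample an outcome from the uniform mixture of the Born distributions of the nonzero vectors $e_{Z_j}$. Dividing the corresponding summand by its sampling probability gives an unbiased estimator with entries bounded by $k$.

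So $\mathrm{poly}(d,\lambda)$ samples estimate the norm to within $1/(32\lambda)$, except with probability $e^{-\lambda}$. Use the threshold $1/(16\lambda)$, enlarge the constant in $\ell$, and absorb inaccurate estimates as above. ∎
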